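# How Many Neighbors Does Data Valuation Need? Sharp Bounds for Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ training points are to be paid their Shapley values for a $K$-nearest neighbor ($K$NN) classifier scored on $n$ test points. *How many neighbors must be retrieved to get the payments right?* Jia et al. retrieve $nN$ neighbors for the exact values, and $n\max\{K,\lceil1/\epsilon\rceil\}$ for error $\epsilon$ in each value. We determine how far these counts can be lowered.

Our main result concerns the total error of all $N$ payments. Let $L=\ln\min\{N/K,\,n\epsilon^2\}$. As $L\to\infty$, total error $\epsilon$ has a sharp threshold at
$$\frac{NL^2}{2\pi\epsilon^2}$$
retrieved neighbors. Above it, a one-pass algorithm succeeds with probability tending to one. Below it, every adaptive algorithm fails on some input with probability tending to one. For $n=N$ and small fixed $\epsilon$, this is $O(\log^2N)$ neighbors per test point, whereas deterministic algorithms need $\Omega(N)$.

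For the per-value guarantee of Jia et al., we find the optimal count up to a constant factor, jointly in $n$, $K$, $\epsilon$ and the failure probability. Their count is optimal for deterministic algorithms, but randomization replaces $n$ by roughly $\sqrt n$. Finally, we show that total error $\epsilon$ requires $\Omega(NL^3/\epsilon^2)$ bits from the test points, whatever computation produces them. All bounds are unconditional.

## 1. Introduction

A data market has to divide the price of a model among the people who supplied its training data. The Shapley value (SV) is the standard way to do so, and Jia et al. [1] made it practical for $K$NN classifiers: for each test point, all $N$ values follow from one sorted list of the training set.

Producing these lists is the expensive step. Jia et al. therefore cut every list at depth $\max\{K,\lceil1/\epsilon\rceil\}$ and fetch the short lists from a locality sensitive hashing (LSH) index. This changes each value by at most $\epsilon$. The same cut is used in later work [2, 3].

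Two issues remain. First, the cost still grows linearly with the number of test points. Second, the $N$ values sum to at most $1$, so an error of $\epsilon$ in each can far exceed a typical payment. A market also needs to bound the *total error* $\|\hat s-s\|_1$, which controls the amount misallocated to every group of sellers at once. This paper asks: *given a perfect nearest neighbor index, how much of its output must a valuation algorithm read?*

| Guarantee | Jia et al. [1] | Optimal, deterministic | Optimal, randomized |
|---|---|---|---|
| Total error $\epsilon$ | $nN$ | $\Theta(nN)$ | $(1+o(1))\dfrac{NL^2}{2\pi\epsilon^2}$ |
| Error $\epsilon$ per value | $n/\epsilon$ | $\Theta(n/\epsilon)$ | $\Theta\Big(\dfrac1\epsilon\sqrt{n\ln\dfrac{2}{n\epsilon^2}}\Big)$ |

**Figure 1.** Number of retrieved neighbors, for constant $K$, constant failure probability and small $\epsilon$. The second row shows the range $\ln(1/\epsilon)\le n\le1/\epsilon^2$ and $N\ge1/\epsilon$.

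**Contribution 1: A Sharp Threshold for the Total Error.**

**C1.1 Algorithm.** We write the formula of [1] as a sum of one vector per neighbor. After the first $K$, these vectors are orthogonal. Cutting each list at a random, heavy-tailed depth then gives an unbiased estimate whose variance is small on every dataset.

**C1.2 Lower Bound.** No algorithm improves even the leading constant. This holds for adaptive algorithms that may jump to any rank of any list and evaluate any distance. The proof hides independent information about every training point at each of $\Theta(L)$ depths.

**Contribution 2: Tight Bounds for the Per-Value Error.** We characterize the cost of the $(\epsilon,\delta)$-approximation defined in [1]. We also show that randomization is necessary for the savings in both rows of Figure 1.

**Contribution 3: Extensions.** We let the holder of each test point compute anything and count only the bits it reports. When $L=\Theta(\log N)$, reporting the neighbors that our algorithm retrieves is optimal up to a constant factor. We also treat other nearest neighbor utilities.

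Section 2 defines the problem. Sections 3 and 4 treat the two error measures, and Section 5 gives the extensions. Section 6 discusses the scope of the results, and Section 7 reviews related work. The proofs for Sections 4 and 5 are in the appendices.

## 2. Preliminaries

### 2.1 The SV of a KNN Classifier

Let $K\le N$. For a test point $t$, list the training points by increasing distance as $\alpha_1,\dots,\alpha_N$, with a fixed rule for ties. Put $y_j=1$ if $\alpha_j$ has the label of $t$, and $y_j=0$ otherwise. The utility of a set $S$ of training points is $1/K$ times the number of matching labels among its $\min\{K,|S|\}$ members nearest to $t$.

The SV of a point is its expected marginal utility when the points arrive in uniformly random order. Unrolling the recursion of [1, Theorem 1], with $y_{N+1}=0$, gives
$$s^t_{\alpha_i}=\sum_{j=i}^N\frac{y_j-y_{j+1}}{\max\{j,K\}}.\tag{1}$$
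The SV for the whole test set is the vector $s=\frac1n\sum_{t=1}^n s^t$.

### 2.2 The Cost of Retrieval

An algorithm is given $N$, $n$, $K$, all labels, and all distances between two training points or between two test points. Computation is free. The algorithm pays for *probes*, of two kinds:

- Given $t$ and a rank $j$, return the $j$th neighbor of $t$ and its distance.
- Given $t$ and a training point, return their distance.

This extends the sorted and random accesses of Fagin, Lotem and Naor [8]. Our algorithms only request the $D$ nearest neighbors of a test point, which costs $D$ probes. Our lower bounds allow arbitrary adaptive probes.

## 3. Bounding the Total Error

Throughout, let $0<\epsilon\le1$ and
$$L=\ln\min\{N/K,\ n\epsilon^2\},\qquad Q^*=\frac{NL^2}{2\pi\epsilon^2}.$$
Every $o(\cdot)$ refers to $L\to\infty$ and is uniform in $N,n,K,\epsilon$.

**Theorem 1.** *Fix $\eta\in(0,1)$.*

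*(a) On every input, with probability $1-o(1)$, Algorithm 1 retrieves at most $(1+\eta)Q^*$ neighbors and achieves $\|\hat s-s\|_1\le\epsilon$. For large $L$, both bounds also hold in expectation.*

*(b) For every randomized algorithm that makes at most $(1-\eta)Q^*$ probes, there is a Euclidean input with two classes on which $\|\hat s-s\|_1\le\epsilon$ holds with probability $o(1)$.*

The two factors of $L$ have different sources. The algorithm must pay for $\Theta(L)$ scales of depth. The errors from these scales also add up, so each scale needs $\Theta(L)$ times more samples than it would need alone.

Both parts use the following form of the central limit theorem.

**Lemma 1.** *Let $Z=\sum_kZ_k$ be a sum of independent variables, with variance $\sigma^2$ and $\rho=\sum_k\mathbb E|Z_k-\mathbb EZ_k|^3$. Then, for every real $x$,*
$$\mathbb E|Z-\mathbb EZ|\le\sqrt{2/\pi}\,\sigma+\rho^{1/3},\qquad \mathbb E|Z-x|\ge\sqrt{2/\pi}\,\sigma-\rho^{1/3}.$$

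*Proof.* Both claims are immediate if $\sigma\le\rho^{1/3}$. Otherwise, let $G$ be normal with the mean and variance of $Z$. Goldstein [12] shows that the Wasserstein distance between $Z$ and $G$ is at most $\rho/\sigma^2$, which is at most $\rho^{1/3}$. The function $|\cdot-x|$ is 1-Lipschitz, and $\mathbb E|G-x|$ attains its minimum $\sqrt{2/\pi}\,\sigma$ at the mean. ∎

### 3.1 Truncation at a Random Depth

Fix a test point. Let $u_j\in\mathbb R^N$ equal $1/\max\{j,K\}$ on $\alpha_1,\dots,\alpha_j$ and zero elsewhere. Put $u_0=0$ and $v_j=u_j-u_{j-1}$. The vector $v_j$ is known once $j$ neighbors have been retrieved.

**Lemma 2.** *With $\mathbf 1$ the all-ones vector,*
$$s^t=\sum_{j=1}^Ny_jv_j=\frac{\mathbf 1}{2N}+\sum_{j=1}^N\big(y_j-\tfrac12\big)v_j.$$
*The vectors $v_j$ with $j>K$ are orthogonal, and $\|v_j\|_2^2=1/(j(j-1))$.*

*Proof.* Equation (1) says that $s^t=\sum_j(y_j-y_{j+1})u_j$. Sum by parts and use $\sum_jv_j=\mathbf 1/N$. For $j>K$, the vector $v_j$ equals $1/j$ at $\alpha_j$ and $-1/(j(j-1))$ at each nearer point. This gives the norm and shows that its entries sum to zero. Every later $v_l$ is constant on the support of $v_j$, so the two are orthogonal. ∎

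> **Algorithm 1: Random-depth valuation.**
>
> 1. Set $\lambda=(1+\eta/2)\,Q^*/(nL)$ and $p_j=\min\{1,\lambda/\max\{j,K\}\}$.
> 2. For each test point $t$, independently draw $U$ uniformly from $(0,1)$. Set $D=\min\{N,\lfloor\lambda/U\rfloor\}$, and reset $D=0$ if $D<K$.
> 3. Retrieve the $D$ nearest neighbors of $t$ and form
> $$\hat s^t=\frac{\mathbf 1}{2N}+\sum_{j\le D}\frac{y_j-\frac12}{p_j}\,v_j.$$
> 4. Output $\hat s=\frac1n\sum_t\hat s^t$.

Since $\Pr[D\ge j]=p_j$, the estimate is unbiased. The sum in step 3 takes one backward pass over the $D$ neighbors, and the constant vector can be added once at the end.

*Proof of Theorem 1(a).* Note that $n\lambda=\Theta(NL/\epsilon^2)$. Put $m=\max\{\lambda,K\}$. For $L\ge2\pi$ we have $N/\lambda\le n\epsilon^2$, and hence $\ln(N/m)\le L$.

**(1) Cost.** We have
$$\mathbb ED=\sum_jp_j\le\lambda(L+2),\qquad\mathbb ED^2\le\sum_j2jp_j\le2\lambda N.\tag{2}$$
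The total cost therefore has mean at most $(1+\eta/2+o(1))Q^*$ and variance at most $2n\lambda N=o(Q^{*2})$. Chebyshev's inequality gives the claim about cost.

**(2) Variance.** Split $\hat s^t-s^t$ into the terms with $j\le K$ and those with $j>K$. The first part has mean squared norm $(1/p_K-1)/(4K)\le1/(4\lambda)$. By orthogonality, the second has mean squared norm
$$\frac14\sum_{j>K}\frac{1/p_j-1}{j(j-1)}\le\frac1{4\lambda}\sum_{m<j\le N}\frac1{j-1}\le\frac{L+2}{4\lambda}.$$
Let $\sigma_i^2=\operatorname{Var}\hat s_i$. The triangle inequality and independence over $t$ give $\sum_i\sigma_i^2\le(1+o(1))L/(4n\lambda)$. By Cauchy–Schwarz,
$$\sqrt{2/\pi}\sum_i\sigma_i\le(1+o(1))\sqrt{\frac{NL}{2\pi n\lambda}}=\frac{(1+o(1))\,\epsilon}{\sqrt{1+\eta/2}}.\tag{3}$$

**(3) Third moments.** Write $\hat s^t-s^t=Y-\mathbb EY$, where $Y$ collects the terms of step 3 with $p_j<1$. The vector $Y$ is supported on the $D$ nearest points. Its entry at rank $r\le D$ has absolute value at most
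$$\frac1{2\lambda}\Big(1+\sum_{r<j\le D}\frac1{j-1}\Big)\le\frac{2+\ln(D/r)}{2\lambda}.$$
All powers of $\ln(1/x)$ are integrable on $(0,1)$, so
$$\|Y\|_1=O(D/\lambda),\qquad\|Y\|_3^3=O(D/\lambda^3).\tag{4}$$
Let $\rho_i$ be the quantity $\rho$ of Lemma 1 for the sum $\hat s_i=\sum_t\hat s_i^t/n$. By (2) and (4), $\sum_i\rho_i=O(L/(n\lambda)^2)$. Hölder's inequality gives
$$\sum_i\rho_i^{1/3}\le N^{2/3}\Big(\sum_i\rho_i\Big)^{1/3}=O(\epsilon^{4/3}L^{-1/3})=o(\epsilon).$$
Lemma 1 and (3) now yield $\mathbb E\|\hat s-s\|_1\le(1+o(1))\epsilon/\sqrt{1+\eta/2}$.

**(4) Concentration.** By the Efron–Stein inequality, (2) and (4),
$$\operatorname{Var}\|\hat s-s\|_1=O\Big(\frac{\mathbb ED^2}{n\lambda^2}\Big)=O(\epsilon^2/L).$$
Chebyshev's inequality completes the proof. ∎

### 3.2 A Family of Hard Inputs

All our lower bounds use one construction. Every test point has label 1. Call a training point *positive* if its label is 1, and *negative* otherwise.

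Choose $b\ge2$ and $M$ with $2bM\le N$. Form $M$ positive *bins* and $M$ negative bins, each with $b$ points. Any remaining points are negative. Each test point $t$ has a publicly known shift $h_t$, and its list is built as follows.

- For $l=1,\dots,M$, rank $2l-1$ holds one member of positive bin number $l+h_t \bmod M$. Rank $2l$ holds one member of the negative bin with the same number. These $2M$ positions are the *slots* of the list.
- The leftover positive points come next, followed by the leftover negative points. Each group is ordered by bin and then by index, with the points outside bins last.

Each bin has exactly one slot in each list. The only unknowns are the occupants of the slots.

**Lemma 3.** *These lists have a Euclidean realization in which the free information does not depend on the occupants, and every probe can be answered by revealing at most one slot.*

*Moreover, the value $s_i^t$ of a leftover point depends only on its label. Occupying the slot at rank $j$ adds a fixed amount $w_j$ to that value, where*
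$$w_{2l-1}=\sum_{a=l}^M\Big(\frac1{\max\{2a-1,K\}}-\frac1{\max\{2a,K\}}\Big),\tag{5}$$
$$w_j=\frac{(-1)^{j+1}}{2j}+O\Big(\frac1{j^2}+\frac1M\Big)\qquad(K\le j\le2M).\tag{6}$$

*Proof.* Place training point $i$ at $(e_i,0)\in\mathbb R^N\times\mathbb R^n$. Place test point $t$ at $(x_t,g_t)$, where $x_t(i)$ is minus the rank of $i$ in list $t$. Fix $\Gamma=nN^3$. The matrix $\Gamma I-(\langle x_t,x_{t'}\rangle)_{t,t'}$ is positive semidefinite, so we may take it as the Gram matrix of the $g_t$.

The test points are then orthogonal, each with squared norm $\Gamma$. Thus all free distances are fixed, and the squared distance from $t$ to its $j$th neighbor is $\Gamma+1+2j$. Each bin occupies a fixed set of ranks in each list, and its slot determines how its members fill them. One slot therefore answers any probe.

By (1), leftover negative points have value $0$, and leftover positive points have value $c_0=1/\max\{bM+M,K\}$. The point at rank $j\le2M$ has value
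$$c_0+\sum_{a=j}^{2M}\frac{(-1)^{a+1}}{\max\{a,K\}}.$$
This gives (5). The tail estimate for the alternating harmonic series gives (6). ∎

For the total error we use the following parameters:
$$2\le b\le e^{L/2},\qquad M=\lfloor N/(2b)\rfloor,\qquad h_t=\lfloor tM/n\rfloor.$$
*Scale* $k$ consists of the ranks in $(2^k,2^{k+1}]$. It is *active* if $L^3Ne^{-L}\le2^k\le M/L$. The number of active scales is
$$J=\frac{L-\ln b-O(\ln L)}{\ln2}.$$
A *cell* is the set of slots, over all lists, that belong to one bin and one active scale. Every slot outside the cells holds the first member of its bin. The *mass* of a slot at rank $j$ is $|w_j|/n$.

**Lemma 4.** *Every slot in a cell has mass $O(\epsilon^2/(NL^3))$. Every cell has total mass $(1+o(1))W$, where $W=(\ln2)/(4M)$.*

*Proof.* We have $Ne^{-L}=\max\{K,N/(n\epsilon^2)\}$. Active ranks therefore satisfy $L^3K\le j\le2M/L$, and (6) gives $|w_j|=(1+o(1))/(2j)$. A slot in scale $k$ has mass $O(1/(n2^k))=O(\epsilon^2/(NL^3))$.

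Any cyclic interval of $a$ residues modulo $M$ contains $na/M+O(1)$ of the shifts. By summation by parts, a cell in scale $k$ has mass
$$(1+o(1))\Big(\frac1M\sum_{2^{k-1}<l\le2^k}\frac1{4l}+O\Big(\frac1{n2^k}\Big)\Big)=(1+o(1))W.\qquad∎$$

For a point $i$ in a bin, let $Z_{ik}$ be the mass of the slots it occupies in active scale $k$. Then
$$s_i=\text{constant}\pm\sum_kZ_{ik},\tag{7}$$
with the sign given by its label.

### 3.3 The Matching Lower Bound

*Proof of Theorem 1(b).* Put
$$Q=(1-\eta)Q^*,\qquad b=\lceil2/\eta\rceil,\qquad A=L^{5/6}/\epsilon^2.$$
Implied constants may depend on $\eta$. In particular, $W=\Theta(1/N)$ and $WJ=(1+o(1))\,bL/(2N)$.

Independently for each cell, draw a distribution $\theta$ on its bin from $\mathrm{Dirichlet}(A/b,\dots,A/b)$. Fill the slots of the cell independently from $\theta$. By averaging over the algorithm's coins and using Lemma 3, it suffices to consider a deterministic algorithm that adaptively reveals at most $Q$ slots.

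Let $\tau$ be its transcript. Conditioning on $\tau$ is the same as conditioning on the occupants of the revealed slots, so the cells remain independent. In a cell with $q$ revealed slots, $\theta$ is conditionally Dirichlet with parameter sum $A+q$. Write $\mu$ for its conditional mean. The law of total variance gives
$$\operatorname{Var}(Z_{ik}\mid\tau)\ge(\text{unrevealed mass of the cell})^2\cdot\frac{\mu_i(1-\mu_i)}{A+q+1}.\tag{8}$$

**(1) Conditional variances.** Call a pair $(i,k)$ *good* if its cell has $q\le L^2/\epsilon^2$ and $|\mu_i-1/b|\le L^{-1/4}$.

There are $2MJ$ cells, so the first condition fails for an $O(1/L)$ fraction of them. Also $\mathbb E(\mu_i-1/b)^2\le\operatorname{Var}\theta_i\le1/A$, so the second fails with probability at most $L^{-1/3}$. By Markov's inequality, with probability $1-o(1)$ there is a set $G$ of $(1-o(1))N$ points that each have $(1-o(1))J$ good scales.

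For a good pair, Lemma 4 bounds the revealed mass by $O(1/(NL))=o(W)$. Let $\sigma_i^2=\operatorname{Var}(s_i\mid\tau)$, and let $Q_i$ count the revealed slots that belong to the bin of $i$. Sum (8) over the good scales and apply Cauchy–Schwarz. For $i\in G$ this gives
$$\sigma_i^2\ge(1-o(1))\,\frac{b-1}{b^2}\cdot\frac{W^2J^2}{J(A+1)+Q_i}.$$
Now $\sum_iQ_i\le bQ$ and $J(A+1)=o(Q/N)$. By convexity of $x^{-1/2}$,
$$\sqrt{2/\pi}\sum_i\sigma_i\ge(1-o(1))\sqrt{1-\frac1b}\;L\sqrt{\frac N{2\pi Q}}\ge(1-o(1))\sqrt{\frac{1-\eta/2}{1-\eta}}\;\epsilon.\tag{9}$$

**(2) Third moments.** Before conditioning, $Z_{ik}-\mathbb EZ_{ik}$ is the sum of two terms.

- The first is $\theta_i-1/b$ times the mass of the cell. The beta variable $\theta_i$ has fourth central moment $O(A^{-2})$.
- The second is, given $\theta$, a sum of independent centered indicators weighted by the slot masses. By Lemma 4, the squared masses sum to $O(W\epsilon^2/(NL^3))=O(W^2/A)$.

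Hence
$$\mathbb E(Z_{ik}-\mathbb EZ_{ik})^4=O(W^4/A^2).\tag{10}$$
Let $\rho_i$ be the quantity $\rho$ of Lemma 1 for the sum (7), conditionally on $\tau$. Conditional expectation is a contraction, so
$$\mathbb E\rho_i\le8\sum_k\mathbb E|Z_{ik}-\mathbb EZ_{ik}|^3=O(JW^3A^{-3/2}).$$
It follows that $\mathbb E\sum_i\rho_i^{1/3}=O(L^{1/3}A^{-1/2})=O(\epsilon L^{-1/12})$.

The output $\hat s$ is determined by $\tau$. Apply Lemma 1 with $x=\hat s_i$, and use (9) and Markov's inequality. For some $\eta'>0$ depending only on $\eta$,
$$\mathbb E\big[\|\hat s-s\|_1\,\big|\,\tau\big]\ge(1+\eta')\epsilon\quad\text{with probability }1-o(1).\tag{11}$$

**(3) Concentration.** Given $\tau$, different bins contribute independently to $\|\hat s-s\|_1$. Its conditional variance is therefore at most $b\sum_i\sigma_i^2$. By (10) and $N\ge e^L$,
$$\mathbb E\sum_i\sigma_i^2\le\sum_i\operatorname{Var}s_i=O(NJW^2/A)=O(\epsilon^2L^{1/6}/N)=o(\epsilon^2).$$
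Chebyshev's inequality and (11) show that $\|\hat s-s\|_1>\epsilon$ with probability $1-o(1)$. ∎

## 4. Bounding the Error of Each Value

An *$(\epsilon,\delta)$-approximation* in the sense of [1] satisfies $\|\hat s-s\|_\infty\le\epsilon$ with probability at least $1-\delta$. For an integer depth $r$, define
$$\Phi(r)=\min\Big\{nr,\ \frac{\ln(r/\delta)}{r\epsilon^2}\Big\}.$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $\epsilon\le c/K$, $N\ge1/\epsilon$ and $\delta\le1/4$, then the least worst-case number of probes for an $(\epsilon,\delta)$-approximation is*
$$\Theta\Big(\max_{K\le r\le1/\epsilon}\Phi(r)\Big).$$

The two terms of $\Phi$ are the cost of reading all lists to depth $r$ and the cost of reading a large enough sample of them. Here a single scale determines the answer, whereas all scales contribute equally in Theorem 1.

For constant $K$ and $\delta$, the bound is $\Theta(n/\epsilon)$ when $n\le\ln(1/\epsilon)$ and $\Theta(1/\epsilon^2)$ when $n\ge1/\epsilon^2$. Figure 1 shows the range in between. So the fixed-depth count of [1] is optimal only for $O(\log(1/\epsilon))$ test points. Improving it, however, requires randomness.

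**Theorem 3.** *Under the assumptions of Theorem 2, a deterministic algorithm needs $\Omega(n/\epsilon)$ probes to guarantee $\|\hat s-s\|_\infty\le\epsilon$. Separately, whenever $K\le N/8$, it needs $\Omega(nN)$ probes to guarantee $\|\hat s-s\|_1\le1/32$.*

Both theorems are proved in Appendix A.

## 5. Extensions

**Arbitrary Computation on Each Test Point.** An index could return hash codes, counts or sketches in place of neighbors. To cover such schemes, give each test point to a party that knows the whole training set and has unlimited computing power.

The parties write bits on a public ledger, in any number of rounds. The ledger and shared random coins determine who writes next, when the protocol stops, and the output $\hat s$.

**Theorem 4.** *For large $L$, every protocol with $\mathbb E\|\hat s-s\|_1\le\epsilon$ on all inputs writes $\Omega(NL^3/\epsilon^2)$ bits in expectation on some input.*

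Algorithm 1 gives a protocol with $O(NL^2\log N/\epsilon^2)$ expected bits: each party writes the indices and the values $y_j$ of its retrieved neighbors. Hence the optimum is $\Theta(N\log^3N/\epsilon^2)$ bits whenever $L=\Theta(\log N)$. Theorem 4 is proved in Appendix B.

**Soft-Label KNN.** The utility of Wang and Jia [2] differs from ours only on coalitions with fewer than $K$ members. On those coalitions, both utilities depend on the labels alone. The two SVs thus differ by a vector that can be computed without probes, and Theorems 1–3 hold unchanged.

**Regression, Weighted KNN and Majority Vote.** Consider any utility with values in an interval of length one that depends only on the $K$ nearest members of a coalition. Restrict the game to the $r\ge K$ nearest training points, and give all other points value zero.

The marginal contribution of a point is unchanged once $K$ of those $r$ points precede it. This fails with probability at most $K/r$, so each SV moves by at most $2K/r$. (For hard-label weighted $K$NN, compare [3, Theorem 12].) After the utility is divided by $2K$, the restricted values satisfy condition (12) of Appendix A. The upper bound of Theorem 2 on the number of probes therefore holds for all these utilities, with $\epsilon/(2K)$ in place of $\epsilon$.

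## 6. Discussion

**Paying from the Estimate.** Algorithm 1 pays every seller the exact SV in expectation. If $\lambda\ge K$, the payments also sum to the utility of the full training set on every run. Indeed, the first $K$ terms are then exact, and the entries of each later $v_j$ sum to zero. Equivalent sellers are paid equally only in expectation.

**Scope of the Lower Bounds.** We count neighbors and bits. The time an index needs to find the neighbors is an additional cost. The hard inputs are worst-case and high-dimensional, so an algorithm that exploits low-dimensional coordinates may do better. Theorem 1 is asymptotic in $L$, and we have not measured experimentally how quickly its constant is approached.

## 7. Related Work

The closest work is that of Jia et al. [1], which supplies formula (1) and fixed-depth truncation. The first identity in Lemma 2 is a vector form of the non-recursive formula in their appendix. Wang and Jia [2] adapt the LSH approximation to soft labels, and Wang, Mittal and Jia [3] truncate the hard-label weighted game. Threshold $K$NN-Shapley [4] and Local Shapley [5] gain efficiency by changing or restricting the game.

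Existing hardness results for nearest neighbor valuation concern exact or exponentially precise computation in other games. Lyu and Peng [6] prove an output-length bound for weighted regression and #P-hardness for the absolute loss. Zhang et al. [7] prove #P-hardness for hard-label Banzhaf values. We know of no earlier lower bound on the retrieval or communication needed to approximate the values of [1] over a test set.

Several of our tools come from other areas:

- Unbiased random truncation is due to McLeish [9] and Rhee and Glynn [10], among others. The upper bound in Theorem 2 is a multilevel Monte Carlo method [11]. The vectors $v_j$ with $j>K$ are the classical Helmert contrasts.
- The factor $\sqrt{2/\pi}$ is familiar from the sharp $\ell_1$ risk of estimating one discrete distribution [13]. In our problem the target combines many distributions, the samples must form rankings, and the algorithm chooses where to sample.
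- Costs of the form $\sqrt n/\epsilon$ are known in distributed frequency estimation [14, 15].
- Lemma 5 is a dimension-free bound of the kind studied in [16]. Like [1, Theorem 5], it combines Bennett's inequality with a nonuniform union bound.
- Theorem 4 follows the Fisher information method for communication-constrained estimation [17, 18]. See [19] for the case of several samples per party.

## 8. Conclusion

Fixed-depth truncation is optimal among deterministic methods for the per-value guarantee, and no deterministic method controls the total error without reading a constant fraction of all lists. Random depths remove both obstacles. We determined the resulting cost up to a constant factor for the per-value error, and with its leading constant for the total error. The optimal cost in a fixed dimension and the leading constant for communication remain open.

## Appendix A. Proofs of Theorems 2 and 3

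Since $\delta\le1/4$, the function $\ln(r/\delta)/r$ is decreasing for $r\ge1$. Hence $\Phi(r)\le(r/r')\Phi(r')$ for $r'\le r$. Changing the upper limit $1/\epsilon$ by a constant factor therefore changes $\max\Phi$ by at most a constant factor.

### A.1 The Upper Bound

**Lemma 5.** *Consider $m$ i.i.d. random vectors, each with at most $r$ nonzero entries, all in $[-1,1]$. Let $0<a\le1$ and $z=ma^2/4\ge1$. With probability at least $1-r3^{1-z}$, their average is within $a$ of its mean in every coordinate.*

*Proof.* Consider a coordinate that is nonzero with probability $p>0$. Its variance is at most $p$. Apply Bennett's inequality and the bound $(1+x)\ln(1+x)-x\ge\frac x2\ln(1+x)$. The probability of a deviation larger than $a$ is at most
$$2\exp\Big(-\frac{ma}4\ln\Big(1+\frac{2a}p\Big)\Big)\le2\Big(1+\frac2p\Big)^{-z}\le p\,3^{1-z}.$$
The first step uses $\ln(1+ax)\ge a\ln(1+x)$. The probabilities $p$ sum to at most $r$ over all coordinates. ∎

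For $r\ge K$, let $s^{t,r}=\sum_{j\le\min\{r,N\}}y_jv_j$. This is the SV of the game restricted to the $r$ nearest points. It is supported on those points and can be computed from at most $r$ probes. The entries of the $v_j$ give
$$\|s^{t,K}\|_\infty\le1/K,\qquad\|s^{t,r'}-s^{t,r}\|_\infty\le1/r\quad(r'\ge r).\tag{12}$$

Use the depths $r_k=2^kK$ for $k=0,1,\dots$, stopping at the first that is at least $2/\epsilon$. All of them are below $4/\epsilon$, and truncating at the last one causes error at most $\epsilon/2$.

Define the level increments $d_0^t=s^{t,K}$ and $d_k^t=s^{t,r_k}-s^{t,r_{k-1}}$. The vector $d_k^t$ has at most $r_k$ nonzero entries, each of absolute value at most $2/r_k$. It remains to estimate the average of each level over $t$.

Let $k_0$ be the first level at which the second term of $\Phi(r_k)$ attains the minimum. Compute all earlier levels exactly, or all levels if there is no such $k_0$. If the last level computed exactly is $k$, this costs at most $nr_k=\Phi(r_k)$ probes.

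Estimate level $k=k_0+h$ from test points sampled uniformly with replacement. Give it error tolerance $\epsilon_h=2^{-h/4}\epsilon/16$ and failure probability $2^{-h-1}\delta$. Apply Lemma 5 to $r_kd_k^t/2$ with $a=r_k\epsilon_h/2\le1$. The number of probes needed for this level is
$$O\Big(\frac{\ln(r_k/\delta)+h}{r_k\epsilon_h^2}\Big)=O\big((1+h)\,2^{-h/2}\,\Phi(r_{k_0})\big).$$
The costs sum to $O(\Phi(r_{k_0}))$, the tolerances to less than $\epsilon/2$, and the failure probabilities to at most $\delta$. ∎

### A.2 The Lower Bounds

Fix an integer $r$ with $K\le r\le N/8$. Use the lists of Lemma 3 with $b=2$, $M=2r$ and all shifts zero. Leave only the slots at ranks $1,3,\dots,2r-1$ unknown. Each list then hides $r$ bits, one for each of $r$ bins. By (5),
$$w_{2l-1}\ge\sum_{a=r+1}^{2r}\frac1{2a(2a-1)}\ge\frac1{16r}\qquad(l\le r).\tag{13}$$

**Deterministic algorithms.** Run the algorithm with all bits equal to zero. If it makes fewer than $rn/2$ probes, flip every unrevealed bit. The output does not change.

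By (13), the two true value vectors are more than $1/16$ apart in $\ell_1$. They differ in at most $2r$ coordinates, so they are more than $1/(32r)$ apart in $\ell_\infty$. The choices $r=\lfloor N/8\rfloor$ and $r=\lfloor1/(64\epsilon)\rfloor$ prove the two claims of Theorem 3. ∎

**Randomized algorithms.** We may assume that $\delta$ is below a small absolute constant, by taking coordinatewise medians of a constant number of runs. Let $C$ be a large absolute constant, and take $c\le\min\{1/512,C^{-1/2}\}$. For $K\le r\le c/\epsilon$, set
$$m=\min\Big\{n,\ \Big\lfloor\frac{\ln(r/\delta)}{Cr^2\epsilon^2}\Big\rfloor\Big\}\ge1.$$
Create $m$ lists with independent uniform bits, and repeat each $\lfloor n/m\rfloor$ times. Fix the remaining lists. By (13), an estimate with $\ell_\infty$ error at most $\epsilon$ determines the sum of the $m$ bits of every bin to within $a=32r\epsilon m$.

Suppose that fewer than $rm/4$ probes are made, and condition on the coins and the transcript. At least $r/2$ bins have $u\ge m/2$ unrevealed bits. These bits remain independent and uniform, and $a\le u/8$.

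We use the standard binomial estimate
$$\Pr[\mathrm{Bin}(u,\tfrac12)>u/2+a]\ge c_1e^{-C_1a^2/u}\qquad(0\le a\le u/8),$$
where $c_1,C_1>0$ are absolute constants. By symmetry, any guess of the sum is off by more than $a$ with at least this probability.

Since $a^2/u\le2048\ln(r/\delta)/C$, that probability is at least $c_1\sqrt{\delta/r}$ when $C$ is large. The bins are independent, so the algorithm fails with probability at least
$$1-\exp\big(-c_1\sqrt{\delta r}/2\big)>\delta$$
for small $\delta$. Thus $rm/4=\Omega(\Phi(r))$ probes are necessary. Maximizing over $r$ completes the proof of Theorem 2. ∎

## Appendix B. Proof of Theorem 4

Use the inputs of Lemma 4 with $b=2\lfloor e^{L/2}/2\rfloor$. Then $J=\Theta(L)$ and $W/b=\Theta(1/N)$. Omit the coordinates $g_t$ from the realization in Lemma 3, so that each test point depends only on its own list.

Let $\gamma=\kappa\epsilon/\sqrt L$, where $\kappa$ is a large absolute constant chosen below. For large $L$ we have $\gamma\le1/2$. The constants implied by $O$, $\Omega$ and $\Theta$ in this proof do not depend on $\kappa$.

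Split every bin into pairs $\{i,i'\}$. For each pair and each active scale $k$, independently draw $\vartheta_{ik}$ with density $\gamma^{-1}\cos^2(\pi x/(2\gamma))$ on $[-\gamma,\gamma]$. This density has Fisher information $\pi^2/\gamma^2$. Fill the slots of each cell independently from the distribution
$$\theta_i=(1+\vartheta_{ik})/b,\qquad\theta_{i'}=(1-\vartheta_{ik})/b.$$
Let $\Pi$ consist of the ledger and the coins. Let $B$ be the expected number of bits written on this random input.

**(1) A bit carries little information about a slot.** For a slot with occupant $X$, let $\beta$ be the law of $X$ given $\Pi$ and $\vartheta$. Put $\varphi(x)=x\ln x-x+1$, so that $\mathrm{KL}(\beta\|\theta)=\sum_i\theta_i\varphi(\beta_i/\theta_i)$.

The ratio $\varphi(x)/(x-1)^2=\int_0^1\frac{1-z}{1+z(x-1)}\,dz$ is decreasing in $x$. Comparing each term with the case $\beta_i=1$, and using $\theta_i\le2/b$, gives
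$$\mathrm{KL}(\beta\|\theta)\ge(\ln(b/2)-1)\,\|\beta-\theta\|_2^2.$$
The expectation of the left side is the mutual information $I(X;\Pi\mid\vartheta)$. The slots are independent given $\vartheta$, so these quantities sum to at most the entropy of the ledger given the coins. That entropy is at most $B\ln2$. Therefore
$$\sum_{\text{slots}}\mathbb E\|\beta-\theta\|_2^2=O(B/L).\tag{14}$$

**(2) Fisher information.** Fix a pair $\{i,i'\}$. The derivative of $\ln p(\Pi\mid\vartheta)$ in the direction $\sum_k\partial/\partial\vartheta_{ik}$ equals $\sum\mathbb E[\xi\mid\Pi,\vartheta]$. Here the sum runs over the active slots of the pair's bin, and a slot in scale $k$ has
$$\xi=\frac{\mathbb 1[X=i]}{1+\vartheta_{ik}}-\frac{\mathbb 1[X=i']}{1-\vartheta_{ik}}.$$
Let $F_i$ be the mean square of this derivative.

These slots lie in different lists. For fixed coins, the inputs that produce a given ledger form a product set over the parties. The lists are therefore independent given $\Pi$ and $\vartheta$. It follows that each cross term in $F_i$ equals $\mathbb E[\xi\xi']=0$.

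Since $\mathbb E[\xi\mid\vartheta]=0$ and $\gamma\le1/2$, each diagonal term is at most
$$8\,\mathbb E\big[(\beta_i-\theta_i)^2+(\beta_{i'}-\theta_{i'})^2\big].$$
By (14), the $F_i$ sum to $O(B/L)$ over all pairs.

There are $Mb=\Theta(N)$ pairs, and $J/\gamma^2=\Theta(L^2/(\kappa\epsilon)^2)$. Suppose that
$$B\le c_2NL^3/(\kappa\epsilon)^2\tag{15}$$
for a sufficiently small absolute constant $c_2$. Then at least half of the pairs have $F_i\le J/\gamma^2$.

**(3) Error on such a pair.** Let $W_k=(1+o(1))W$ be the masses of the cells of its bin, and put $\psi=\sum_k(W_k/W)\vartheta_{ik}$. Let $S$ be the derivative of the joint log-density of $(\vartheta,\Pi)$ in the direction used in step (2). Then $\mathbb ES^2=J\pi^2/\gamma^2+F_i$.

For any bounded function $f(\Pi)$, integration by parts gives $\mathbb E[(f-\psi)S]=\sum_kW_k/W$. Cauchy–Schwarz now gives the van Trees bound
$$\mathbb E(f-\psi)^2\ge\frac{(1-o(1))J^2}{(\pi^2+1)J/\gamma^2}=\Omega(\kappa^2\epsilon^2).$$

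Take $f$ to be a conditional median of $\psi$ given $\Pi$. Then $|f|\le2\,\mathbb E[\,|\psi|\mid\Pi]$, so
$$\mathbb E(f-\psi)^4=O(\mathbb E\psi^4)=O(J^2\gamma^4)=O(\kappa^4\epsilon^4).$$
By Hölder's inequality,
$$\mathbb E|f-\psi|\ge\frac{(\mathbb E(f-\psi)^2)^{3/2}}{(\mathbb E(f-\psi)^4)^{1/2}}=\Omega(\kappa\epsilon).$$
The conditional median minimizes the mean absolute error, so this bound holds for every estimator of $\psi$ based on $\Pi$.

**(4) Total error.** By (7), $s_i$ is a constant, plus or minus $(W/b)\psi$, plus a centered term from filling the slots. By Lemma 4, the last term has variance
$$O\Big(\frac{JW}b\cdot\frac{\epsilon^2}{NL^3}\Big)=o(\epsilon^2/N^2).$$
Hence $\mathbb E|\hat s_i-s_i|\ge\Omega(\kappa\epsilon/N)-o(\epsilon/N)$ for $\Omega(N)$ points $i$. For a large enough constant $\kappa$, the sum of these errors exceeds $\epsilon$. A protocol with expected total error at most $\epsilon$ must therefore violate (15), which gives $B=\Omega(NL^3/\epsilon^2)$. ∎
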